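\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,xspace,times}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\continuous}{\textsc{Continuous}\xspace}
\newcommand{\discrete}{\textsc{Discrete}\xspace}
\newcommand{\VDD}{\textsc{Vdd-Hopping}\xspace}
\newcommand{\incremental}{\textsc{Incremental}\xspace}
\newcommand{\smin}{s_{\min}}
\newcommand{\smax}{s_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\title{Reclaiming energy with few modes:\\ bounds and constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A task graph has been mapped onto processors that draw power $s^3$ at
speed~$s$, and it must complete by a deadline. We ask how many distinct
speeds, or modes, are needed to bring its energy within a factor
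$1+\eps$ of the optimum with unrestricted speeds. We determine the
order of this number in the three discrete models of Aupy, Benoit,
Dufoss\'e and Robert, for every fixed graph whose task weights range
over a small ball around a generic point. It is $\Theta(\eps^{-1})$
with equally spaced modes and one mode per task, and
$\Theta(\eps^{-1/2})$ if tasks may hop between modes. With freely
placed modes and one mode per task, it is
$\Theta(\eps^{-1+1/(2\rho)})$, where $\rho$ is the fractional
arboricity of the graph of synchronization events of the optimal
schedule. Equal spacing thus loses a power of $1/\eps$, unless some
task lasts for the whole schedule. We also give bounds that do not
depend on the graph, for speeds in a fixed range that the modes may
overshoot by a factor $1+\sqrt\eps$. For fixed $p$ and $k\ge2$, a
single set of $O(\eps^{-1+(k-1)/(2pk)})$ modes serves all
$p$-processor schedules in which no task takes more than $1/k$ of the
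deadline, and this is optimal.
\end{abstract}

\section{Introduction}

Energy is a major cost of computing, in embedded devices as well as in
supercomputers, and a common way to save it is to slow processors down.
In the usual model, speed $s$ draws power $s^3$, so a task of weight
$w$ takes time $w/s$ and costs energy $ws^2$. Every task that can be
slowed without missing the deadline therefore yields a saving.

Real processors offer only a finite list of speeds, called
\emph{modes}. Aupy, Benoit, Dufoss\'e and Robert~\cite{ABDR} studied
the effect of this restriction on a task graph whose mapping onto the
processors is fixed. They compared four models:
\begin{description}
\item[\continuous model.] All speeds are available. This is the ideal
against which the other models are measured.
\item[\discrete model.] Each task runs at one mode, taken from an
arbitrary finite set.
\item[\VDD model.] The set of modes is finite, but a task may change
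mode at any time.
\item[\incremental model.] Each task runs at one mode, and the modes
$\smin$, $\smin+\delta$, $\smin+2\delta,\dots$ are equally spaced.
\end{description}
They put forward the \incremental model as a simpler alternative to
\VDD, because rounding all speeds up loses at most a factor
$(1+\delta/\smin)^2$. Their study takes the modes as given. To decide
between the models, a designer needs to know how many modes each one
requires in order to come within $1+\eps$ of the \continuous optimum,
and where these modes should be placed. Rounding up needs on the order
of $1/\eps$ modes, and we know of no better bound for general task
graphs with one mode per task.

Our main result (Theorem~\ref{th.main}) answers this question for every
fixed graph. The task weights range over a small ball around any point
outside a set of measure zero, and no speed limit is binding. As
$\eps\to0$, the least number of modes is as follows, with constants
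that depend on the graph, the deadline and the ball:
\begin{center}
\begin{tabular}{ccc}
\incremental & \discrete & \VDD\\ \hline
\rule{0pt}{3ex}$\Theta(\eps^{-1})$ & $\Theta(\eps^{-1+1/(2\rho)})$ &
$\Theta(\eps^{-1/2})$
\end{tabular}
\end{center}
Here $\rho>1$ is the fractional arboricity of a multigraph whose edges
are the tasks and whose vertices are the synchronization events of the
optimal schedule. It is finite unless a task runs from time $0$ to the
deadline. Apart from that case, equal spacing is the wrong design by a
power of $1/\eps$. The modes that attain the bound are explicit: they
are defined by conditions on the digits of their logarithms.

We then give bounds whose constants do not depend on the graph. They
concern schedules with speeds in a fixed range, which the modes may
overshoot by a factor $1+\sqrt\eps$. On a fixed number $p$ of
processors, $\Theta(\eps^{-1+(k-1)/(2pk)})$ modes are necessary and
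sufficient to serve all schedules in which no task takes more than
$1/k$ of the deadline, for fixed $k\ge2$ (Theorem~\ref{th.proc}). If
the modes may be chosen after the instance, no condition on task
lengths is needed, and the worst case is $\Theta(\eps^{-1+1/(2p)})$
for $p\ge2$ (Theorem~\ref{th.tailored}). A polynomial gain persists on
any number of processors if the arboricity is bounded, the durations
are comparable, and no nonzero waiting time is much shorter than a task
(Theorem~\ref{th.sparse}).

Section~\ref{sec.related} reviews earlier work.
Section~\ref{sec.framework} sets up the problem and shows the mechanism
on an example. Section~\ref{sec.fixed} treats a fixed graph, and
Section~\ref{sec.uniform} treats classes of graphs.
Section~\ref{sec.conclusion} discusses what remains open.

\section{Related work}
\label{sec.related}

We first recall how speeds are assigned to tasks when the modes are
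given. We then turn to the choice of the modes.

\subsection{Assigning speeds to tasks}

For a mapped task graph, Aupy et al.~\cite{ABDR} obtain a convex
program in the \continuous model and a linear program in the \VDD
model. They prove NP-completeness for the other two models, and
approximate them by rounding up. Simon et al.~\cite{SFMT} obtain the
ratio $r^{\alpha-1}$ for power $s^\alpha$, where $r$ is the largest
ratio between consecutive modes. With $m$ modes in a fixed range, both
guarantees are at best $1+\Theta(1/m)$.

The \discrete problem is a case of the discrete time-cost tradeoff
problem, whose approximability is studied
in~\cite{Skutella,Svensson,DHV}. There the available durations are part
of the input, and the benchmark is the discrete optimum. We borrow two
classical ideas from that area: tasks are drawn as arcs between events,
and optimality is certified by a flow on critical
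paths~\cite{Fulkerson}. In speed scaling this flow is the power, whose
conservation appears in~\cite{PSU,ABDR}.

\subsection{Choosing the modes}

Hua and Qu~\cite{HuaQu} call the choice of modes the voltage set-up
problem, and study it for embedded applications. Ishihara and
Yasuura~\cite{IY} show that a task that may hop should use the two
modes next to its ideal speed. The \VDD upper bound in
Theorem~\ref{th.main} follows easily from their idea, and the
\incremental upper bound is that of~\cite{ABDR}.

Our construction reserves different digit positions for different
constraints. This device is familiar in additive combinatorics and
fractal geometry; see for instance Keleti, Nagy and Shmerkin~\cite{KNS}.
The case of a single barrier is close to the problem of finding a small
set that contains a translate of every $p$-element set, studied by
Alon, Bukh and Sudakov~\cite{ABS}. To share the digits among the tasks
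of an arbitrary graph, we use the forest covering theorem of
Nash-Williams~\cite{NW}, in the form given by Edmonds~\cite{Edmonds}.
We have not found earlier work that relates the number of modes to the
structure of the task graph.

\section{Framework}
\label{sec.framework}

We define the scheduling problem in Section~\ref{sec.pb}, the number of
modes in Section~\ref{sec.modes}, and the parameter $\rho$ in
Section~\ref{sec.events}. An example follows in Section~\ref{sec.ex}.

\subsection{Optimization problem}
\label{sec.pb}

The \emph{execution graph} $G$ is a directed acyclic graph on a set $V$
of $n$ tasks. Its edges are the precedence constraints, together with
an edge between any two tasks that are consecutive on a processor.
Task $i$ has weight $w_i>0$. At speed $s_i$, it has duration
$d_i=w_i/s_i$, power $f_i=s_i^3$, and energy $E_i=f_id_i$. The tasks can
be scheduled in $[0,D]$ if and only if
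\begin{equation}
\label{eq.paths}
\sum_{i\in P}d_i\le D\qquad\text{for every path $P$ of $G$.}
\end{equation}
A path is \emph{critical} if equality holds. A \emph{reference
schedule} is any schedule in $[0,D]$ in which each task runs without
interruption at one arbitrary speed.

The \continuous optimum minimizes $\sum_i w_i^3/d_i^2$ subject
to~\eqref{eq.paths}. By strict convexity and compactness, the optimal
durations are unique and depend continuously on~$w$. We impose no speed
limit on this optimum. The results of Section~\ref{sec.uniform} apply
to arbitrary reference schedules, including those that are optimal
under speed limits.

\subsection{Number of modes}
\label{sec.modes}

Let $0<\eps\le1$. A set $S$ of modes \emph{$\eps$-serves} a reference
schedule if the same tasks can be executed with modes from~$S$, within
the same deadline, and with at most $1+\eps$ times the energy. Unless
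another model is named, this refers to the \discrete model.

Fix $G$, $D$ and a set $U$ of weight vectors, which represents the
inputs that the application may receive. Let $M_{\rm dis}(\eps)$ be the
least size of a set that $\eps$-serves the \continuous optimum of every
$w\in U$. Define $M_{\rm vdd}(\eps)$ in the same way with hopping
allowed, and $M_{\rm inc}(\eps)$ with $S$ restricted to arithmetic
progressions. All processors share the same modes.

\subsection{Event graph}
\label{sec.events}

The \emph{event graph} $H$ of a reference schedule is the following
directed multigraph. Begin with disjoint arcs, one from the start of
each task to its end. Merge the end of $i$ with the start of $j$
whenever $(i,j)$ is an edge of $G$ and $j$ starts exactly when $i$
ends. Then merge all starts at time $0$ and all ends at time $D$ into
one vertex, the \emph{root}.

A set of tasks is a \emph{forest} if it contains no cycle of~$H$,
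ignoring directions. Let $r(F)$ be the size of a largest forest in
$F\subseteq V$. The \emph{fractional arboricity} of $H$ is
\[
\rho=\max_{\emptyset\ne F\subseteq V}\frac{|F|}{r(F)},
\qquad\text{and we write }\theta=1/\rho .
\]
We have $\rho=\infty$ and $\theta=0$ exactly when $H$ has a loop, that
is, when some task runs from $0$ to~$D$.

The edges of a multigraph can be partitioned into $b$ forests if and
only if $|F|\le b\,r(F)$ for every edge set~$F$~\cite{NW,Edmonds}.
Applying this theorem after replacing each edge by $a$ parallel copies
gives, for positive integers $a$ and~$b$,
\begin{equation}
\label{eq.nw}
\rho\le b/a\iff\text{there are $b$ forests that cover every task $a$
times.}
\end{equation}

\subsection{Example}
\label{sec.ex}

Two processors run tasks of weights $97$ and $98$, meet at a barrier,
and then run tasks of weights $101$ and $103$. The deadline is $D=2$.
In the \continuous optimum, the barrier is at time $0.977$, and the
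speeds are about $99.2$, $100.3$, $98.8$ and $100.7$. The event graph
has two vertices joined by four arcs, so $\rho=4$.

With the modes $\{97,99,101,103\}$, rounding up changes each speed by
less than $1.8\%$, and it costs $1.5\%$ more energy. With the modes
$\{97,98,101,103\}$, we can move the barrier to time $1$ and run each
task at a speed equal to its weight. Every speed is now about $2.3\%$
away from its optimal value, yet the loss is only $0.15\%$.

The reason is that idle time has a first-order cost, whereas moving an
event has only a second-order cost. Events may therefore move by about
$\sqrt\eps$, provided that all the tasks attached to them land within
about $\eps$ of a mode. The arboricity measures how many tasks compete
for each event.

\section{A fixed execution graph}
\label{sec.fixed}

We describe optimal schedules in Section~\ref{sec.prel} and construct
the modes in Section~\ref{sec.digits}. We compute $\rho$ for some
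common graphs in Section~\ref{sec.special}, and prove the main theorem
in Section~\ref{sec.general}. Throughout, $\|\cdot\|$ is the maximum
norm.

\subsection{Preliminary lemmas}
\label{sec.prel}

Let $\varphi(t)=t^{-2}+2t-3=(1-1/t)^2(2t+1)$ for $t>0$. Then
\begin{equation}
\label{eq.phi}
\varphi(t)\ge(1-1/t)^2,\qquad\text{and}\qquad
\varphi(t)\le8(t-1)^2\ \text{ for }t\ge\tfrac12 .
\end{equation}
Consider a reference schedule with durations $d$, speeds $s$, powers
$f$ and energy~$E$. Suppose that a second schedule, with durations $d'$
and energy $E'$, runs a fraction $\beta_{i\mu}$ of the work of task $i$
at speed~$\mu$. That task has duration
$d_i\sum_\mu\beta_{i\mu}s_i/\mu$ and energy
$E_i\sum_\mu\beta_{i\mu}(\mu/s_i)^2$. Hence
\begin{equation}
\label{eq.loss}
E'-E=\sum_iE_i\sum_\mu\beta_{i\mu}\,\varphi(s_i/\mu)
\;+\;2f\cdot(d-d').
\end{equation}

Let $\mathcal C$ be the cone generated by the indicator vectors of the
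critical paths, and let $L$ be its linear span. We call $w$
\emph{nondegenerate} if, in its optimal schedule, $f$ lies in the
relative interior of~$\mathcal C$.

\begin{lemma}[optimal schedules]
\label{lem.opt}
A reference schedule is optimal if and only if $f\in\mathcal C$. For
fixed $G$ and $D$, the degenerate weight vectors have measure zero.
\end{lemma}

\begin{proof}
The gradient of the energy with respect to $d$ is $-2f$. The first
claim is therefore the optimality condition for a convex function under
the linear constraints~\eqref{eq.paths}.

Fix one of the finitely many possible families of critical paths. Then
$d$ lies in an affine space of dimension $n-\dim L$. If $w$ is
degenerate, $f$ lies in one of finitely many subspaces of dimension
less than $\dim L$. Since $w_i=d_if_i^{1/3}$ is smooth for positive $d$
and~$f$, the degenerate vectors lie in finitely many smooth images of
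sets of dimension less than~$n$.
\end{proof}

As $f>0$, every task of an optimal schedule lies on a critical path.
Its start time is thus determined, and so is the event graph.

\begin{lemma}[circulations]
\label{lem.circ}
For an optimal schedule, $L$ is the space of real circulations of~$H$.
\end{lemma}

\begin{proof}
Instead of merging vertices, join them by auxiliary arcs: from the end
of $i$ to the start of $j$, from the root to each start at time~$0$,
and from each end at time $D$ to the root. The directed cycles of the
resulting graph correspond exactly to the critical paths. This graph is
strongly connected, since every task lies on a critical path, so it has
a strictly positive circulation. Every circulation is then a difference
of two nonnegative ones, hence a linear combination of directed cycles.
Contracting the auxiliary arcs gives~$H$, whose circulations are the
restrictions of these circulations to the task arcs.
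\end{proof}

We use two standard consequences. The vectors of $L$ supported on a set
$F$ form a space of dimension $|F|-r(F)$. Also, $L^\perp$ consists of
the vectors $(\pi(\text{end of }i)-\pi(\text{start of }i))_{i\in V}$,
where $\pi$ is a function on the vertices of~$H$.

\subsection{Construction of the modes}
\label{sec.digits}

Given a reference schedule, call $x\in\RR^V$ \emph{safe} if $\|x\|\le1$
and both $(d_i(1+x_i))_i$ and $(d_i(1-x_i))_i$
satisfy~\eqref{eq.paths}. The safe vectors form a symmetric convex
set~$K$. A set $F$ of tasks is \emph{$C$-steerable} if there is a
linear map $\Phi:\RR^F\to\RR^V$ such that, for all $z$, the vector
$\Phi z$ agrees with $z$ on $F$ and belongs to $C\|z\|K$. In words, the
durations in $F$ can be adjusted independently, and the other tasks
absorb the change.

Fix integers $1\le a\le b$ and $C\ge1$, and a range $[\smin,\smax]$ of
positive speeds. Put
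\[
q=\left\lceil(68C^2/\eps)^{1/(2b)}\right\rceil\ge2,\qquad
\lambda_j=q^{-b-j}\quad(0\le j\le b),\qquad B=4C^2+2C+1 .
\]
Thus $\lambda_b=\lambda_0^2\le\eps/(68C^2)$. For $0\le j<b$, a real
number is \emph{aligned at level $j$} if it is within $B\lambda_{j+1}$
of a multiple of~$\lambda_j$. Let $S$ consist of the speeds $e^y$ in
the interval
\[
J_\eps=\left[\smin/(1+\sqrt\eps),\ (1+\sqrt\eps)\,\smax\right]
\]
such that $y$ is a multiple of $\lambda_b$ and is aligned at $a$ levels
or more.

\begin{lemma}[digit rounding]
\label{lem.round}
The set $S$ has $O(\eps^{-1+a/(2b)})$ elements, with a constant that
depends only on $b$, $C$ and $\smax/\smin$. It $\eps$-serves every
reference schedule with speeds in $[\smin,\smax]$ that has
$C$-steerable sets $F_0,\dots,F_{b-1}$ covering each task at least $a$
times.
\end{lemma}

\begin{proof}
\emph{Size.} Modulo $\lambda_0$, a multiple of $\lambda_b$ has a unique
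expansion $\sum_{j<b}t_j\lambda_{j+1}$ with digits $0\le t_j<q$.
Alignment at level $j$ forces $t_j\le B$ or $t_j\ge q-B$. Each period
of length $\lambda_0$ therefore contains at most
$\binom ba(2B+1)^aq^{b-a}$ admissible values of~$y$. There are $O(q^b)$
periods, so $|S|=O(q^{2b-a})=O(\eps^{-1+a/(2b)})$.

\emph{Rounds.} Start from $y^0_i=\ln s_i$ and perform rounds
$j=0,\dots,b-1$. Let $\Phi_j$ be the map associated with~$F_j$. For
each $i\in F_j$ there are numbers $z_i^-\in[-\lambda_j,0]$ and
$z_i^+\in[0,\lambda_j]$ with $y^j_i-z_i^\pm\in\lambda_j\ZZ$. Choose
$z_i=z_i^+$ if the coefficient of $z_i$ in the linear form
$\sum_{l\in V}E_l(\Phi_jz)_l$ is nonnegative, and $z_i=z_i^-$
otherwise. Set $x^j=\Phi_jz$ and $y^{j+1}=y^j-x^j$. Then
$y_i^{j+1}\in\lambda_j\ZZ$ for $i\in F_j$, and
\begin{equation}
\label{eq.round}
x^j\in C\lambda_jK,\qquad\sum_iE_ix_i^j\ge0 .
\end{equation}

\emph{Deadline.} The sum $x=\sum_jx^j$ lies in $2C\lambda_0K$, and
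$2C\lambda_0\le\sqrt\eps/4$. So $x$ is safe, and the speeds
$s_i/(1+x_i)$ meet the deadline. Let $y_i$ be the least multiple of
$\lambda_b$ that is at least $\ln s_i-\ln(1+x_i)$. We run task $i$ at
speed $e^{y_i}$, which also meets the deadline.

\emph{Membership in $S$.} We have $0\le t-\ln(1+t)\le t^2$ for
$|t|\le1/2$, and $y_i^b=\ln s_i-x_i$. Hence
\[
0\le y_i-y_i^b\le(4C^2+1)\lambda_b .
\]
The rounds after round $j$ move each coordinate by at most
$2C\lambda_{j+1}$ in total. Therefore $y_i$ is aligned at level $j$
whenever $y_i^{j+1}\in\lambda_j\ZZ$, which happens for at least $a$
levels. Moreover,
$|y_i-\ln s_i|\le\sqrt\eps/4+5\eps/68\le\ln(1+\sqrt\eps)$. Thus
$e^{y_i}\in S$.

\emph{Energy.} By~\eqref{eq.loss}, \eqref{eq.phi}
and~\eqref{eq.round}, the speeds $s_i/(1+x_i)$ have energy
\[
E+\sum_iE_i\,\varphi(1+x_i)-2\sum_iE_ix_i\le(1+32C^2\lambda_b)E .
\]
Rounding them up multiplies the energy by at most $e^{2\lambda_b}$. The
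overall factor is at most $e^{34C^2\lambda_b}\le e^{\eps/2}\le1+\eps$.
\end{proof}

\subsection{Special execution graphs}
\label{sec.special}

In a \emph{phase program}, each of $p$ processors runs one task in each
of $k\ge2$ phases. Between two phases, the processors are divided into
groups of size~$\Delta$, and each task waits for the preceding tasks of
its whole group. The groups may change over time. The case $\Delta=1$
gives independent chains, $\Delta=2$ includes butterfly exchanges, and
$\Delta=p$ gives global barriers.

\begin{proposition}[phase programs]
\label{prop.phase}
A reference schedule of a phase program in which no processor is ever
idle has $\rho=\Delta k/(k-1)$. If all weights are equal, they are
nondegenerate, and every task lasts $D/k$ in the optimal schedule.
\end{proposition}

\begin{proof}
Apart from the root, $H$ has one vertex for each group at each of the
$k-1$ boundaries between phases. Taking $F=V$ gives
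$\rho\ge\Delta k/(k-1)$. Conversely, fix a phase $l$ and an index
$g\in\{1,\dots,\Delta\}$. At each non-root vertex before phase~$l$,
select the $g$-th task that ends there. At each non-root vertex after
phase~$l$, select the $g$-th task that starts there. The selected tasks
lead from every vertex to the root, so they form a tree. These
$\Delta k$ trees cover every task $k-1$ times, and~\eqref{eq.nw}
applies.

With equal weights and durations $D/k$, each task lies on the same
number of critical paths. So $f$ is a positive multiple of the sum of
all generators of~$\mathcal C$. It lies in the relative interior
of~$\mathcal C$, and the schedule is optimal by Lemma~\ref{lem.opt}.
\end{proof}

\subsection{General DAGs}
\label{sec.general}

Fix $G$, $D$ and a nondegenerate vector~$w^0$. Let $d^0$, $s^0$, $f^0$,
$\mathcal C$, $L$, $H$ and $\rho$ refer to its optimal schedule, and
let $U$ be a closed ball of positive weight vectors centered at~$w^0$,
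with nonzero radius. We first show that the two tolerances seen in the
example cannot be exceeded.

\begin{lemma}[near-optimal schedules]
\label{lem.rigid}
There are a constant $A$ and an open neighborhood $\mathcal N$ of
$(d^0,f^0)$ in $(d^0+L^\perp)\times L$ with the following property. For
$(d,f)\in\mathcal N$, put $s_i=f_i^{1/3}$ and $w_i=d_is_i$. Then
$w\in U$, and $d$ is optimal for~$w$. Moreover, consider any schedule
for~$w$, with or without hopping, that meets the deadline and uses at
most $1+\eps$ times the optimal energy. Then:
\begin{enumerate}
\item[(i)] each task $i$ uses a mode within $A\sqrt\eps$ of $s_i$;
\item[(ii)] the durations $d'$ satisfy
$|c\cdot(d'-d)|\le A\eps\|c\|$ for all $c\in L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\mathcal N$ so small that $w\in U$, that $d$ is feasible with the
same critical paths as~$d^0$, and that all $d_i$ and $f_i$ lie between
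positive constants. By nondegeneracy, we may also assume that
$f+\gamma c\in\mathcal C$ for a constant $\gamma>0$ and all $c\in L$
with $\|c\|\le1$. Lemma~\ref{lem.opt} shows that $d$ is optimal.

Every $g\in\mathcal C$ satisfies $g\cdot(d-d')\ge0$, because critical
paths cannot get longer. Both terms of~\eqref{eq.loss} are thus
nonnegative, and each is $O(\eps)$. By the first term, task $i$ uses a
mode $\mu$ with $\varphi(s_i/\mu)=O(\eps)$, and~\eqref{eq.phi}
gives~(i). Taking $g=f\pm\gamma c$ with $\|c\|\le1$ gives
$\gamma|c\cdot(d-d')|\le f\cdot(d-d')=O(\eps)$, which is~(ii).
\end{proof}

\begin{theorem}[number of modes]
\label{th.main}
Let $G$ be any execution graph, $D$ a deadline, and $w^0$ a
nondegenerate weight vector. Let $\rho$ be the fractional arboricity of
the event graph of its optimal schedule. For every sufficiently small
ball $U$ centered at $w^0$, as $\eps\to0$,
\[
M_{\rm inc}(\eps)=\Theta(\eps^{-1}),\qquad
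M_{\rm dis}(\eps)=\Theta\bigl(\eps^{-1+1/(2\rho)}\bigr),\qquad
M_{\rm vdd}(\eps)=\Theta(\eps^{-1/2}).
\]
The constants depend on $G$, $D$ and $U$.
\end{theorem}

\begin{proof}
By continuity, for small $U$ there is $\gamma>0$ with the following
property. In the optimal schedule of any $w\in U$, each task lasts at
least~$\gamma$, and each path that is not critical for $w^0$ has length
at most $D-\gamma$. All these schedules have speeds in a fixed range
$[\smin,\smax]$.

\medskip\noindent\emph{Upper bounds for \incremental and \VDD.}
Rounding up in a progression of step $\eps\smin/3$ loses at most a
factor $(1+\eps/3)^2\le1+\eps$. With hopping, take a geometric
progression of ratio $1+\sqrt{\eps/8}$, and give each task its optimal
duration by mixing the two modes next to~$s_i$. By~\eqref{eq.loss}
and~\eqref{eq.phi}, the relative loss is at most~$\eps$.

\medskip\noindent\emph{Upper bound for \discrete.}
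If $\rho=\infty$, use the \incremental bound. Otherwise write
$\rho=b/a$, and take $b$ forests of $H$ as in~\eqref{eq.nw}. By
Lemma~\ref{lem.round}, it suffices to show that every forest $F$ of $H$
is $C$-steerable in the optimal schedule of every $w\in U$, with $C$
independent of~$w$.

Let $d$ be the durations of that schedule. A vector $x$ with
$(d_ix_i)_i\in L^\perp$ and $\|x\|\le\gamma/D$ is safe. Indeed, the
paths that are critical for $w^0$ keep their length, and the others
change by at most~$\gamma$. Given $z\in\RR^F$, define $\pi$ to be zero
at one fixed vertex of each tree of~$F$, including isolated vertices,
and to increase by $d_iz_i$ along each arc $i\in F$. Put
\begin{equation}
\label{eq.pot}
(\Phi z)_i=\frac{\pi(\text{end of }i)-\pi(\text{start of }i)}{d_i}
\qquad(i\in V).
\end{equation}
This map is linear, $\Phi z$ agrees with $z$ on $F$, and
$(d_i(\Phi z)_i)_i\in L^\perp$. Since $|\pi|\le nD\|z\|$, we may take
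$C=\lceil2nD^2/\gamma^2\rceil$.

\medskip\noindent\emph{Lower bound for \VDD.}
Let $S$ be a set of $m$ modes that $\eps$-serves all of~$U$. Fix a
small $\tau>0$, and consider the instances given by
\begin{equation}
\label{eq.family}
d=d^0,\qquad f=t^3f^0+c,\qquad
t\in[1,1+\tau],\quad c\in L,\quad\|c\|\le\sqrt\eps .
\end{equation}
For small $\eps$ these pairs lie in~$\mathcal N$, and
$s_i=ts_i^0+O(\sqrt\eps)$. Let $S_t$ be the set of modes within
$A'\sqrt\eps$ of $ts^0_i$ for some~$i$. For a large enough constant
$A'$, the modes provided by Lemma~\ref{lem.rigid}(i) lie in~$S_t$. A
given mode belongs to $S_t$ only for a set of values of $t$ of measure
$O(\sqrt\eps)$, so
\begin{equation}
\label{eq.int}
\int_1^{1+\tau}|S_t|\,dt=O(m\sqrt\eps).
\end{equation}
Each $S_t$ is nonempty, hence $m=\Omega(\eps^{-1/2})$.

\medskip\noindent\emph{Lower bound for \discrete.}
We show that $S_t$ must be large when hopping is forbidden. Choose a
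nonempty $F$ with $r(F)=\theta|F|$. The vectors of $L$ supported on $F$
form a space of dimension $\nu=(1-\theta)|F|$. For any constant
$\Gamma$, this space contains a set $Y$ of $\Omega(\eps^{-\nu/2})$
vectors of norm at most $\sqrt\eps$, at mutual distances greater than
$\Gamma\eps$.

Fix $t$. For each $c\in Y$, take a schedule that $\eps$-serves the
instance~\eqref{eq.family}, and record the modes
$(\mu_i)_{i\in F}\in S_t^F$ that it gives to~$F$. Suppose that two of
these instances, with powers $f\ne\tilde f$, have the same record. Let
$d'$ and $\tilde d'$ be the durations in the two schedules. The vector
$f-\tilde f$ lies in $L$ and is supported on~$F$. Applying
Lemma~\ref{lem.rigid}(ii) to both schedules gives
\[
2A\eps\|f-\tilde f\|\ \ge\ (f-\tilde f)\cdot(d'-\tilde d')
=\sum_{i\in F}\frac{d^0_i}{\mu_i}(f_i-\tilde f_i)
\bigl(f_i^{1/3}-\tilde f_i^{1/3}\bigr)
\ \ge\ \gamma'\|f-\tilde f\|^2 .
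\]
Here $\gamma'>0$ is a constant independent of $\Gamma$, because $f_i$,
$\tilde f_i$ and $\mu_i$ are bounded. This is a contradiction for
$\Gamma=2A/\gamma'$.

The records are therefore distinct, and
$|S_t|\ge|Y|^{1/|F|}=\Omega(\eps^{-(1-\theta)/2})$.
Now~\eqref{eq.int} gives $m=\Omega(\eps^{-1+\theta/2})$.

\medskip\noindent\emph{Lower bound for \incremental.}
The set $\mathcal N$ has dimension $n$. Consider on it the map
$(d,f)\mapsto(\ln(d_i/s_i))_i$. If its derivative vanishes in a
direction $(\dot d,\dot f)\in L^\perp\times L$, then
$\dot f_i=3f_i\dot d_i/d_i$ for all~$i$. It follows that
$0=\dot d\cdot\dot f=3\sum_if_i\dot d_i^{\,2}/d_i$, so the direction is
zero. The map is thus open. We can therefore fix $(d,f)\in\mathcal N$
and a positive integer~$Q$, independently of~$\eps$, such that all the
numbers $Qd_i/s_i$ are integers.

Let $P$ be a critical path. For $t$ in a fixed small interval
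around~$1$, consider the instance $(d,t^3f)$, and let $\mu_i$ be the
modes in a schedule that $\eps$-serves it. By
Lemma~\ref{lem.rigid}(i),
\[
d_i'=d_i\frac{ts_i}{\mu_i}
=d_i\Bigl(2-\frac{\mu_i}{ts_i}\Bigr)+O(\eps).
\]
By Lemma~\ref{lem.rigid}(ii), these durations sum to $D+O(\eps)$
along~$P$. Hence
\[
\sum_{i\in P}\frac{d_i}{s_i}\,\mu_i=tD+O(\eps).
\]
If the modes form an arithmetic progression with $m$ terms, the left
side takes only $O(m)$ values, because the $Qd_i/s_i$ are fixed
integers. These values come within $O(\eps)$ of every point of a fixed
interval, so $m=\Omega(1/\eps)$.
\end{proof}

For instance, near equal weights, a chain of $k\ge2$ tasks needs
$\Theta(\eps^{-1/2-1/(2k)})$ modes in the \discrete model, and the
graph of Section~\ref{sec.ex} needs $\Theta(\eps^{-7/8})$. The theorem
also shows how the \discrete model approaches \VDD when tasks are given
a few fixed switching points.

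\begin{corollary}[switching points]
In the setting of Theorem~\ref{th.main}, cut each task into a fixed
number $h$ of consecutive subtasks of equal weight. For a small ball
around the resulting weights,
$M_{\rm dis}(\eps)=\Theta(\eps^{-1/2-(1-\theta)/(2h)})$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem.opt}, the optimal speeds are unchanged. The critical
paths correspond, so the weights stay nondegenerate, and each arc of
$H$ is subdivided into $h$ arcs. Recall that $1-\theta$ is the maximum
of $(|F|-r(F))/|F|$. If $F$ contains only some of the subtasks of a
task, these lie on no cycle of~$F$, and removing them preserves the
numerator. The maximum is thus attained on a union of whole tasks, and
subdivision divides it by~$h$.
\end{proof}

\section{Classes of execution graphs}
\label{sec.uniform}

The constants of Theorem~\ref{th.main} depend on the graph. We now
remove this dependence, for a fixed number of processors in
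Sections~\ref{sec.proc} and~\ref{sec.tailored}, and for sparse event
graphs in Section~\ref{sec.sparse}. Throughout this section,
$0<\smin<\smax$ are fixed, and constants may depend on them.

\subsection{A fixed number of processors}
\label{sec.proc}

Let task $i$ occupy the interval $I_i$ in a reference schedule. We
obtain safe vectors by stretching the time axis.

\begin{lemma}[time change]
\label{lem.warp}
Let $u:[0,D]\to[-1,1]$ be a step function with integral zero, and let
$x_i$ be its average on~$I_i$. Then $x$ is safe.
\end{lemma}

\begin{proof}
Clearly $\|x\|\le1$. The intervals of the tasks of a path $P$ do not
overlap, and $1\pm u\ge0$. Hence
$\sum_{i\in P}d_i(1\pm x_i)\le\int_0^D(1\pm u)=D$.
\end{proof}

\begin{theorem}[one set of modes for all graphs]
\label{th.proc}
Fix $p\ge1$ and $k\ge2$. Consider all reference schedules, of all
execution graphs on $p$ processors, whose speeds lie in
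$[\smin,\smax]$ and whose tasks each last at most $1/k$ of the
deadline. A single set of
\[
O\bigl(\eps^{-1+(k-1)/(2pk)}\bigr)
\]
modes, contained in $J_\eps$, $\eps$-serves them all. Any set of modes
that does so has size $\Omega(\eps^{-1+(k-1)/(2pk)})$.
\end{theorem}

\begin{proof}
Fix a processor. We divide $[0,D]$ into $k$ zones of length at least
$D/k^2$, without cutting any task of this processor. Put $t_0=0$. For
$1\le l<k$, let $t_l$ be the first time from $t_{l-1}+D/k^2$ onward
that is not interior to one of its tasks. Each step advances by at most
$D/k^2+D/k$, so $t_{k-1}\le D-D/k^2$, and we can put $t_k=D$.

Fix a zone $Z$, and let $F$ be the set of tasks of this processor
outside~$Z$. Given $z\in\RR^F$, define $u$ to be $z_i$ on $I_i$ for
$i\in F$, to be $-\sum_{i\in F}d_iz_i/|Z|$ on~$Z$, and to be zero
elsewhere. Then $u$ has integral zero and $|u|\le k^2\|z\|$. Let
$\Phi z$ be the vector of its averages on the intervals of all the
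tasks. By Lemma~\ref{lem.warp}, $F$ is $k^2$-steerable.

There are $pk$ such sets, and each task lies in $k-1$ of them.
Lemma~\ref{lem.round}, with $a=k-1$, $b=pk$ and $C=k^2$, gives the
upper bound.

For the lower bound, take the phase program with $k$ phases, global
barriers and equal weights, scaled so that its optimal speed lies
strictly between $\smin$ and~$\smax$. By Proposition~\ref{prop.phase},
it is nondegenerate and has $\rho=pk/(k-1)$. The \discrete lower bound
of Theorem~\ref{th.main} uses only the instances~\eqref{eq.family}.
Their optimal durations all equal $D/k$, and their speeds lie in the
range when $\tau$ and $\eps$ are small. So they belong to the class
considered here.
\end{proof}

Some room above $\smax$ is necessary when $p\ge2$. Take $k$ equal
phases with barriers, in which one processor always runs at $\smax$ and
a second always runs at speed~$s$. If no mode exceeds $\smax$, every
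phase must last exactly $D/k$. There must then be a mode in
$[s,s+O(\eps)]$ for every $s$ in the range, which takes
$\Omega(1/\eps)$ modes.

\subsection{Modes chosen for one instance}
\label{sec.tailored}

In a dedicated system, the modes can be chosen once the weights are
known. Long tasks are then harmless, but the dependence on $p$ remains.

\begin{theorem}[dedicated modes]
\label{th.tailored}
Fix $p\ge2$. Every reference schedule on $p$ processors with speeds in
$[\smin,\smax]$ is $\eps$-served by $O(\eps^{-1+1/(2p)})$ modes in
$J_\eps$, of which at most $p$ depend on the schedule. Conversely, for
every small $\eps$ there is a \continuous optimum on $p$ processors,
with speeds in this range, that needs $\Omega(\eps^{-1+1/(2p)})$ modes.
\end{theorem}

\begin{proof}
\emph{Upper bound.} We follow the proof of Lemma~\ref{lem.round} with
$a=1$, $b=p$ and $C=1$, taking for $F_j$ the tasks of processor~$j$.
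Only the choice of $x^j$ changes. Consider the polytope
\[
\Bigl\{z\in\prod_{i\in F_j}[z_i^-,z_i^+]\ :\
\sum_{i\in F_j}d_iz_i=0\Bigr\}.
\]
For $z$ in this polytope, let $u$ be $z_i$ on $I_i$ for $i\in F_j$ and
zero elsewhere, and let $x^j$ be the vector of its averages. By
Lemma~\ref{lem.warp}, $x^j\in\lambda_jK$. Choose a vertex that
maximizes $\sum_iE_ix_i^j$. Since the polytope contains~$0$,
condition~\eqref{eq.round} holds.

At a vertex, at most one coordinate lies strictly between its bounds.
So $y_i^{j+1}\in\lambda_j\ZZ$ for all tasks of $F_j$ but at most one.
The rest of the proof of Lemma~\ref{lem.round} is unchanged. It yields
speeds in $J_\eps$ that belong to $S$ for all but at most $p$ tasks,
and we add the speeds of these tasks to~$S$.

\emph{Lower bound.} Choose the unit of speed so that $\smin<1<\smax$.
Fix a small constant $\gamma>0$ and a large constant~$\Gamma$. Build a
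phase program with global barriers that has one phase for each vector
\[
f\in\mathbf 1+\Gamma\eps\ZZ^p\qquad\text{with}\qquad
\sum_if_i=p,\quad\|f-\mathbf 1\|\le\gamma .
\]
The tasks of this phase have weights $s_i=f_i^{1/3}$. There are
$N=\Theta(\eps^{1-p})$ phases. Let $D=N$, and let every task last one
time unit in the reference schedule, so that $E=pN$.

In any schedule with one speed per task that meets the deadline, let
$T_f$ be the longest duration in phase~$f$. Then $\sum_fT_f\le N$,
and~\eqref{eq.loss} gives
\[
E'-E\ \ge\ \sum_{\text{phases }f}\ \sum_{i=1}^p
f_i\bigl(\varphi(d_i')+2(T_f-d_i')\bigr).
\]
All terms are nonnegative, so the reference schedule is optimal.

Suppose that $m$ modes $\eps$-serve it. Call a phase \emph{good} if its
inner sum is at most $2p\eps$. At least half of the phases are good. In
a good phase, the modes satisfy $\mu_i=s_i+O(\sqrt\eps)$, and
$d_i'=T_f+O(\eps)$. If two good phases $f$ and $\tilde f$ use the same
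tuple of modes, then, as $f-\tilde f$ has sum zero,
\[
\sum_i\frac{(f_i-\tilde f_i)(f_i^{1/3}-\tilde f_i^{1/3})}{\mu_i}
=(f-\tilde f)\cdot(d'-\tilde d')=O(\eps\|f-\tilde f\|).
\]
This gives $\|f-\tilde f\|=O(\eps)$, with a constant independent
of~$\Gamma$. For large $\Gamma$, distinct good phases therefore use
distinct tuples.

Group the vectors $f$ into $O(\eps^{(1-p)/2})$ cells of diameter at
most $\sqrt\eps$. Let $\kappa(f)$ count the modes within $A'\sqrt\eps$
of some reference speed of phase~$f$. Take the constant $A'$ so large
that this counts every mode used by a good phase in the cell of~$f$.
Each value of a coordinate $f_i$ occurs in $O(\eps^{2-p})$ phases. A
given mode is thus counted for $O(\sqrt\eps N)$ phases, and the average
of $\kappa$ is $O(m\sqrt\eps)$.

By Markov's inequality, at least $N/4$ good phases have
$\kappa(f)=O(m\sqrt\eps)$. Some cell contains
$\Omega(\eps^{(1-p)/2})$ of them, and their tuples are distinct. Hence
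$(m\sqrt\eps)^p=\Omega(\eps^{(1-p)/2})$, that is,
$m=\Omega(\eps^{-1+1/(2p)})$.
\end{proof}

\subsection{Any number of processors}
\label{sec.sparse}

The gain in Theorem~\ref{th.proc} fades as $p$ grows, because global
barriers make the arboricity large. It persists when synchronization is
sparse.

Let $d_{\max}$ be the longest duration in a reference schedule. A
\emph{gap} is the time from the end of a task to the start of one of
its successors in~$G$, from $0$ to a start, or from an end to~$D$. The
schedule is \emph{$R$-balanced} if every duration and every nonzero gap
is at least $d_{\max}/R$.

\begin{theorem}[sparse synchronization]
\label{th.sparse}
Fix integers $R\ge1$ and $k\ge2$, and a rational $\rho_0\ge1$. A single
set of $O(\eps^{-1+(k-1)/(2k\rho_0)})$ modes, contained in $J_\eps$,
$\eps$-serves every $R$-balanced reference schedule with speeds in
$[\smin,\smax]$ and $\rho\le\rho_0$. The constant does not depend on
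the number of tasks or of processors.
\end{theorem}

\begin{proof}
Let $\pi$ be a function on the vertices of $H$ that vanishes at the
root and satisfies $|\pi|\le d_{\max}/(2R)$. Move every event by $\pi$,
or every event by~$-\pi$. Zero gaps remain zero, and all other gaps and
all durations remain nonnegative. The relative changes of the durations
thus form a safe vector.

Write $\rho_0=b_0/a_0$, and take $b_0$ forests as in~\eqref{eq.nw}.
Root each of their trees, using the root of $H$ for the tree that
contains it. From each forest derive $k$ smaller ones: the $l$-th omits
the edges whose deeper endpoint has depth congruent to $l$ modulo~$k$.
We obtain $b_0k$ forests that cover each task $a_0(k-1)$ times, and
whose trees have height less than~$k$.

For such a forest, define $\Phi$ by~\eqref{eq.pot}, with $\pi=0$ at the
top vertex of each tree. Then $\pi$ vanishes at the root of~$H$, and
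$|\pi|\le kd_{\max}\|z\|$. The forest is thus $2kR$-steerable, and
Lemma~\ref{lem.round} applies with $a=a_0(k-1)$ and $b=b_0k$.
\end{proof}

For example, consider phase programs with pairwise exchanges and at
least $k$ phases, run without idle time and with durations within a
factor $R$ of one another. Proposition~\ref{prop.phase} gives
$\rho\le2k/(k-1)$. So $O(\eps^{-1+(k-1)^2/(4k^2)})$ modes suffice on
any number of processors, and this exponent tends to $-3/4$ as $k$
grows.

\section{Conclusion}
\label{sec.conclusion}

We have compared the three discrete energy models by the number of
modes that they need to approach the \continuous optimum. For any fixed
graph near generic weights, \incremental needs order $1/\eps$ modes and
\VDD needs order $1/\sqrt\eps$. The \discrete model lies between them,
at a position given by the fractional arboricity of the event graph.
Part of the benefit of hopping can thus be obtained by placing the
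modes well, without changing speed during a task.

These results are asymptotic. The constants of our construction grow
quickly with the number of rounds, and we make no claim that it helps
with the ten or so modes of a typical processor. Finding the best small
sets of modes is a natural next step. It also remains to determine the
exponent at degenerate weights, and to decide whether the factor
$(k-1)/k$ can be removed from Theorem~\ref{th.sparse}.

\end{document}
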